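# A SHORT CONVERGENCE PROOF FOR A SEMISMOOTH LEAST SQUARES METHOD FOR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the convergence theorem of Kanzow and Petra for their Levenberg-Marquardt method for complementarity problems with continuously differentiable data. Near an R-regular solution, no step of the method increases the distance to that solution, whatever the regularization parameter and the stepsize in $[0,1]$. Hence the whole sequence converges if such a solution is an accumulation point. The same inequality then gives unit steps and Q-superlinear convergence if the parameters tend to zero. It gives Q-quadratic convergence if they are at most of the order of the gradient of the merit function and the data have a locally Lipschitz derivative. From nonsmooth analysis, only the basic calculus of generalized gradients is used.

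**Keywords:** Complementarity problems, Levenberg-Marquardt method, Fischer-Burmeister function, error monotonicity, quadratic convergence.

## 1 Introduction

Throughout this note, $F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable, and we consider the complementarity problem

$$x_i\ge 0,\quad F_i(x)\ge 0,\quad x_iF_i(x)=0\qquad (i=1,\dots,n). \tag{1}$$

Kanzow and Petra [12] treat (1) by combining the Fischer-Burmeister function [5] with a function that measures the complementarity gap,

$$\phi_{FB}(a,b):=\sqrt{a^2+b^2}-a-b,\qquad \phi_+(a,b):=a_+b_+,$$

where $a_+:=\max\{0,a\}$. For a fixed weight $\lambda\in(0,1)$, they define $\Phi:\mathbb R^n\to\mathbb R^{2n}$ by

$$\Phi_i(x):=\lambda\phi_{FB}(x_i,F_i(x)),\qquad \Phi_{n+i}(x):=(1-\lambda)\phi_+(x_i,F_i(x))\qquad(i=1,\dots,n). \tag{2}$$

This mapping is locally Lipschitz, and its zeros are the solutions of (1). Their method minimizes

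$$\Psi(x):=\tfrac12\|\Phi(x)\|^2 \tag{3}$$

by Levenberg-Marquardt steps with parameters $\lambda_k>0$ and an Armijo line search. Their main result [12, Theorem 3.3] assumes that some accumulation point $x^*$ of the iterates is an R-regular solution. Under suitable conditions on $\lambda_k$, it asserts that the whole sequence converges, that unit steps are eventually taken, and that the rate is superlinear or quadratic.

The proof in [12], which is related to that of Jiang [10] for square systems, has three stages. First, convergence is deduced from the decrease of $\Psi$, the isolatedness of R-regular solutions (Robinson [15]) and a lemma of Moré and Sorensen [13]. Second, the full step is estimated using the composition theorem for semismooth functions [6] and a nonsingularity theorem from [2, 4]. Third, its acceptance is derived from an error bound of Pang and Qi [14] and a comparison with a projection matrix.

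We obtain all the assertions from one inequality. For iterates $x^k$ near $x^*$, the search direction $d^k$ satisfies

$$\|x^k+d^k-x^*\|\le\frac{\lambda_k+\eta_k}{\lambda_k+\mu}\,\|x^k-x^*\|,$$

where $\mu>0$ is fixed and $\eta_k$ tends to zero with $\|x^k-x^*\|$. The point is to keep $\lambda_k$ in the denominator: near $x^*$, the factor is then at most one for *every* $\lambda_k$. This has the following consequences:

- The first stage disappears, because the iterates cannot leave a small ball around $x^*$.
- The stepsize plays no role in the convergence of the sequence. The local theorem therefore also holds for a nonmonotone line search.

In addition, a single expansion of the Armijo test replaces the third stage, and the required properties of $\Phi$ are verified directly. None of the results quoted in the description of the three stages is assumed.

The ingredients have precedents. The identity behind the inequality occurs in [12], where the inverse matrix is bounded by a constant independent of $\lambda_k$. For smooth problems and full steps, an estimate of the above form is classical, see Dennis and Schnabel [3, Section 10.2]. Monotonicity of the error underlies Hanke's analysis [8] for ill-posed problems with a particular parameter rule. Working with a remainder estimate in place of semismoothness is the idea of Newton differentiability; see [9, Section 2.3] for the undamped Newton method. Jolaoso, Mehlitz and Zemkoho [11] apply it to Levenberg-Marquardt methods, with a different globalization that uses a separate acceptance test and gradient steps. What this note adds is the reduction of the entire theorem of [12], line search included, to the one estimate.

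Section 2 proves three properties of $\Phi$ and $\Psi$. Section 3 contains the algorithm, its global convergence and the main theorem. Section 4 covers nonmonotone and Gauss-Newton steps, and Section 5 has some closing comments.

As to notation, vector norms are Euclidean and matrix norms are spectral. We call $F$ an $LC^1$ function if its Jacobian $F'$ is locally Lipschitz. Clarke's generalized gradient is written $\partial f$, and $\partial_C\Phi(x)$ is the set of $2n\times n$ matrices whose $j$th row, transposed, lies in $\partial\Phi_j(x)$ for each $j$. For locally Lipschitz real-valued functions $f,h$, we use the following rules from [1, Sections 2.1–2.3]:

- The set $\partial f(x)$ is nonempty and bounded in norm by a local Lipschitz constant. It equals $\{\nabla f(x)\}$ if $f$ is $C^1$ near $x$, and it is the usual subdifferential if $f$ is convex.
- We have $\partial(fh)(x)\subseteq h(x)\partial f(x)+f(x)\partial h(x)$.
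- If $G$ is $C^1$, then $\partial(f\circ G)(x)\subseteq G'(x)^T\partial f(G(x))$.

In particular, $\partial_C\Phi$ is locally bounded.

## 2 Properties of Φ and Ψ

The three lemmas of this section are known, cf. [12, Section 2]. We prove them in full, in the form in which they will be used.

Each component of $\Phi$ has the form $w\,\phi(x_i,F_i(x))$ with $(w,\phi)=(\lambda,\phi_{FB})$ or $(1-\lambda,\phi_+)$. By the chain rule, the corresponding row of a matrix $H\in\partial_C\Phi(x)$ acts as

$$v\mapsto w\,\big(p\,v_i+q\,F_i'(x)v\big)\qquad\text{for some }(p,q)\in\partial\phi(x_i,F_i(x)). \tag{4}$$

If $(p,q)\in\partial\phi_{FB}(a,b)$, then $(p+1,q+1)$ is a subgradient of the Euclidean norm at $(a,b)$. Therefore

$$(p+1)^2+(q+1)^2\le1\qquad\text{and}\qquad pa+qb=\phi_{FB}(a,b). \tag{5}$$

We begin with the gradient of the merit function.

**Lemma 2.1** *The function $\Psi$ is $C^1$, and $\nabla\Psi(x)=H^T\Phi(x)$ for every $H\in\partial_C\Phi(x)$.*

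**Proof.** Both $\phi_{FB}$ and $\phi_+$ are smooth wherever they are nonzero, so $\Phi_j$ is $C^1$ on the open set $\{\Phi_j\neq0\}$. At a zero $x$ of $\Phi_j$, we have $\Phi_j(y)^2=O(\|y-x\|^2)$. Thus, at every $x$, the function $\frac12\Phi_j^2$ has the gradient $\Phi_j(x)h$, with $h\in\partial\Phi_j(x)$ arbitrary. This gradient is continuous also at the zeros of $\Phi_j$, since $h$ is locally bounded. Now sum over $j$. □

The next result says that $H$ linearizes $\Phi$ near a solution.

**Lemma 2.2** *Let $x^*$ solve (1). As $x\to x^*$, uniformly in $H\in\partial_C\Phi(x)$,*

$$\Phi(x)-H(x-x^*)=o(\|x-x^*\|).$$

*If $F$ is an $LC^1$ function, the left-hand side is $O(\|x-x^*\|^2)$.*

**Proof.** Put $(a,b):=(x_i,F_i(x))$ and $(a^*,b^*):=(x_i^*,F_i(x^*))$. By (4), a component of the left-hand side is $w$ times

$$\big[\phi(a,b)-p(a-a^*)-q(b-b^*)\big]+q\,\big[F_i(x)-F_i(x^*)-F_i'(x)(x-x^*)\big]. \tag{6}$$

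Here $q$ stays bounded. By the mean value theorem, the second bracket is $o(\|x-x^*\|)$, and it is $O(\|x-x^*\|^2)$ in the $LC^1$ case. It remains to show that the first bracket is $O(\|(a,b)-(a^*,b^*)\|^2)$, and hence $O(\|x-x^*\|^2)$.

Let $\phi=\phi_{FB}$. If $(a^*,b^*)=(0,0)$, the bracket vanishes by (5). Otherwise $\phi_{FB}$ is smooth near its zero $(a^*,b^*)$, and Taylor's theorem applies.

Let $\phi=\phi_+$. The product rule gives $(p,q)=(s\,b_+,\,t\,a_+)$, where $s$ and $t$ are subgradients of $(\cdot)_+$ at $a$ and $b$. For $a$ near $a^*$ we have $s(a-a^*)=a_+-a^*$: if $a^*>0$ then $s=1$ and $a=a_+$, while if $a^*=0$ this is the identity $sa=a_+$. Likewise $t(b-b^*)=b_+-b^*$. Since $a^*b^*=0$, the bracket equals

$$a_+b_+-b_+(a_+-a^*)-a_+(b_+-b^*)=-(a_+-a^*)(b_+-b^*),$$

whose modulus is at most $|a-a^*|\,|b-b^*|$. □

The last property requires regularity. For a solution $x^*$, let $M:=F'(x^*)$ and

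$$\alpha:=\{i\mid x_i^*>0\},\qquad \beta:=\{i\mid x_i^*=F_i(x^*)=0\},\qquad \gamma:=\{i\mid F_i(x^*)>0\}.$$

The solution is *R-regular* [15] if $M_{\alpha\alpha}$ is nonsingular and all principal minors of

$$S:=M_{\beta\beta}-M_{\beta\alpha}M_{\alpha\alpha}^{-1}M_{\alpha\beta}$$

are positive. Empty matrices have determinant one. The reduction to $S$ in the following proof is the standard one, cf. [2, 4].

**Lemma 2.3** *Let $x^*$ be an R-regular solution. Then there is a $\mu>0$ such that $\|Hv\|^2\ge\mu\|v\|^2$ for all $x$ near $x^*$, all $H\in\partial_C\Phi(x)$ and all $v\in\mathbb R^n$.*

**Proof.** Otherwise there are $x^k\to x^*$, $H_k\in\partial_C\Phi(x^k)$ and unit vectors $v^k$ with $H_kv^k\to0$. Apply (4) and (5) to the first $n$ rows of $H_k$ and pass to the limit along a subsequence. We get a unit vector $v$ and pairs $(p_i,q_i)$ such that, for $i=1,\dots,n$,

$$(p_i+1)^2+(q_i+1)^2\le 1,\qquad p_ix_i^*+q_iF_i(x^*)=0,\qquad p_iv_i+q_i(Mv)_i=0. \tag{7}$$

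By the first relation, $p_i$ and $q_i$ are nonpositive and not both zero. By the second, $p_i=0$ on $\alpha$ and $q_i=0$ on $\gamma$. The third then gives $(Mv)_\alpha=0$ and $v_\gamma=0$, so that $v_\alpha=-M_{\alpha\alpha}^{-1}M_{\alpha\beta}v_\beta$ and $(Mv)_\beta=Sv_\beta$.

On $\beta$, the third relation now reads $(P+QS)v_\beta=0$ with $P:=\operatorname{diag}(|p_i|)_{i\in\beta}$ and $Q:=\operatorname{diag}(|q_i|)_{i\in\beta}$. Since the determinant is linear in each row,

$$\det(P+QS)=\sum_{J\subseteq\beta}\ \prod_{i\in\beta\setminus J}|p_i|\ \prod_{i\in J}|q_i|\ \det S_{JJ}.$$

All terms are nonnegative, and the one with $J=\{i\in\beta\mid q_i\ne0\}$ is positive. Hence $v_\beta=0$, and so $v=0$, a contradiction. □

## 3 Algorithm and Convergence

The method under consideration is [12, Algorithm 3.1] with termination tolerance zero.

**Algorithm 3.1** (Levenberg-Marquardt Method of Kanzow and Petra)

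(S.0) Fix $\rho\in(0,1)$, $\sigma\in(0,\frac12)$ and $x^0\in\mathbb R^n$, and put $k:=0$.

(S.1) Terminate if $\nabla\Psi(x^k)=0$.

(S.2) Select $H_k\in\partial_C\Phi(x^k)$ and $\lambda_k>0$, and determine $d^k$ from

$$(H_k^TH_k+\lambda_kI)\,d^k=-\nabla\Psi(x^k). \tag{8}$$

(S.3) Let $t_k$ be the largest $t\in\{1,\rho,\rho^2,\dots\}$ with

$$\Psi(x^k+td^k)\le\Psi(x^k)+\sigma t\,\nabla\Psi(x^k)^Td^k. \tag{9}$$

Put $x^{k+1}:=x^k+t_kd^k$, increase $k$ by one and return to (S.1).

The matrix in (8) is positive definite, so $\nabla\Psi(x^k)^Td^k<0$ and $t_k$ exists. As in [12], we assume from now on that the algorithm does not terminate.

For completeness, we first prove the global result [12, Theorem 3.2] by the usual Armijo argument. It is not needed for the main theorem. The choices of $\lambda_k$ named in [12] correspond to $\theta(s)=s$ and $\theta(s)=\min\{c_1,c_2s\}$ with $c_1,c_2>0$.

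**Theorem 3.2** *Let $\lambda_k=\theta(\|\nabla\Psi(x^k)\|)$ with a continuous function $\theta:(0,\infty)\to(0,\infty)$. Then $\nabla\Psi$ vanishes at all accumulation points of the iterates of Algorithm 3.1.*

**Proof.** Suppose that a subsequence converges to $\bar x$ with $\nabla\Psi(\bar x)\ne0$. Along a further subsequence, $H_k$ converges and $\lambda_k$ has a positive limit, so $d^k\to\bar d$ with $\nabla\Psi(\bar x)^T\bar d<0$. Since $\sigma<1$, continuity gives a $\tau\in(0,1]$ such that

$$\nabla\Psi(x^k+sd^k)^Td^k\le\sigma\nabla\Psi(x^k)^Td^k\qquad(0\le s\le\tau)$$

for all large $k$ in this subsequence. By integration, (9) holds for all $t\in[0,\tau]$, whence $t_k\ge\rho\tau$. So the decreasing sequence $\{\Psi(x^k)\}$ drops infinitely often by at least a fixed positive amount. This contradicts $\Psi\ge0$. □

We now come to the main theorem. It is [12, Theorem 3.3], except that part (a) does not require $\{\lambda_k\}$ to be bounded and also asserts monotonicity of the error.

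**Theorem 3.3** *Let Algorithm 3.1 be run with arbitrary $\lambda_k>0$, and suppose that $\{x^k\}$ has an accumulation point $x^*$ which is an R-regular solution of (1).*

*(a) The distances $\|x^k-x^*\|$ are eventually nonincreasing, and $x^k\to x^*$.*

*(b) If $\lambda_k\to0$, then $t_k=1$ for all large $k$.*

*(c) If $\lambda_k\to0$, then $x^k\to x^*$ Q-superlinearly.*

*(d) If $\lambda_k=O(\|\nabla\Psi(x^k)\|)$ and $F$ is an $LC^1$ function, then $x^k\to x^*$ Q-quadratically.*

**Proof.** Put

$$e^k:=x^k-x^*,\qquad r^k:=\Phi(x^k)-H_ke^k,\qquad \eta_k:=\|H_k^Tr^k\|/\|e^k\|,$$

where $e^k\neq0$ because the algorithm does not terminate. By Lemmas 2.2 and 2.3 and the local boundedness of $\partial_C\Phi$, there is a ball $B$ centered at $x^*$ with the following property: if $x^k\in B$, then $\eta_k\le\mu$ and all eigenvalues of $H_k^TH_k$ are at least $\mu$. By Lemma 2.1, equation (8) can be written as

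$$(H_k^TH_k+\lambda_kI)(e^k+d^k)=\lambda_ke^k-H_k^Tr^k .$$

Consequently,

$$\|e^k+d^k\|\le\frac{\lambda_k+\eta_k}{\lambda_k+\mu}\,\|e^k\|\le\|e^k\|\qquad\text{whenever }x^k\in B. \tag{10}$$

(a) The vector $e^{k+1}$ is a convex combination of $e^k$ and $e^k+d^k$. So $x^k\in B$ implies $\|e^{k+1}\|\le\|e^k\|$ and thus $x^{k+1}\in B$. Some iterate lies in $B$, and from then on $\|e^k\|$ is nonincreasing. Since a subsequence tends to zero, the whole sequence does.

(b) By (a) and Lemma 2.2, we have $\eta_k\to0$. As $\lambda_k\to0$, inequality (10) gives $e^k+d^k=o(\|e^k\|)$. Together with Lemma 2.2 and the Lipschitz continuity of $\Phi$ near its zero $x^*$, this yields

$$\Phi(x^k)=H_ke^k+o(\|e^k\|),\qquad H_kd^k=-H_ke^k+o(\|e^k\|),\qquad \Phi(x^k+d^k)=o(\|e^k\|).$$

For $t=1$, the right-hand side of (9) minus the left-hand side is therefore

$$\tfrac12\|\Phi(x^k)\|^2+\sigma\,\Phi(x^k)^TH_kd^k-\tfrac12\|\Phi(x^k+d^k)\|^2=\big(\tfrac12-\sigma\big)\|H_ke^k\|^2+o(\|e^k\|^2).$$

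This is positive for large $k$, because $\sigma<\frac12$ and $\|H_ke^k\|^2\ge\mu\|e^k\|^2$.

(c) By (b) and its proof, $e^{k+1}=e^k+d^k=o(\|e^k\|)$ for large $k$.

(d) By (a), we have $\lambda_k=O(\|H_k^T\Phi(x^k)\|)=O(\|e^k\|)$, so (b) applies. Lemma 2.2 gives $\eta_k=O(\|e^k\|)$. Hence (10) yields $\|e^{k+1}\|=O(\|e^k\|^2)$. □

## 4 Extension to Nonmonotone Line Searches and Gauss-Newton Steps

The computations in [12] use $\lambda_k=0$ and the nonmonotone rule of [7], whereas the theory there assumes $\lambda_k>0$ and uses the decrease of $\Psi$. For problem (1), the proof of Theorem 3.3 covers both modifications.

**Corollary 4.1** *In Algorithm 3.1, allow $\lambda_k\ge0$, let $d^k$ be any solution of (8), and replace the term $\Psi(x^k)$ in (9) by any number $R_k\ge\Psi(x^k)$. The resulting method is well defined, and Theorem 3.3 holds for every infinite sequence that it generates.*

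**Proof.** For $\lambda_k=0$, the system (8) consists of the normal equations of $H_kd=-\Phi(x^k)$ and is solvable. Any solution has $H_kd^k\ne0$, since $\nabla\Psi(x^k)\neq0$, and so $\nabla\Psi(x^k)^Td^k=-\|H_kd^k\|^2<0$. Every stepsize satisfying (9) also passes the relaxed test, so $t_k$ exists.

Inequality (10) remains valid for $\lambda_k=0$. About the line search, the proof of Theorem 3.3 uses only that $t_k\in[0,1]$, and that $t_k=1$ whenever $t=1$ satisfies (9). Both facts still hold. □

This corollary is a local statement; we do not claim Theorem 3.2 for the modified method.

## 5 Conclusions

The behavior of the Kanzow-Petra method at an R-regular accumulation point is governed by inequality (10). Its crude form traps the iterates, and its sharp form gives the unit steps and the rates.

The complementarity structure enters only through Section 2. The proof of Theorem 3.3 therefore applies unchanged at a zero of any locally Lipschitz mapping $\Phi:\mathbb R^n\to\mathbb R^m$ that comes with a locally bounded family of matrices $H$ satisfying the conclusions of Lemmas 2.1–2.3.
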